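# On the Value of Knowing the Distributions in Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a preemptive scheduler can gain from knowing the size distribution of every job. For independent, non-identical jobs with non-increasing hazard rates, the answer is exactly a factor $\pi/2$. Round Robin is within this factor of the best informed algorithm, and no algorithm that ignores the distributions has a better guarantee. This holds on one machine and on every set of identical or uniformly related machines. We find the exact factor for a whole scale of distribution classes; for non-increasing densities it is $16/9$. We then turn to exponential jobs grouped in types of unknown means, where learning is possible. With two jobs per type, we give an exactly minimax-optimal algorithm, whose ratio is $1.4058\ldots$

## 1. Introduction

A set of jobs must be processed so as to minimize the *flow time*, the sum of their completion times. Round Robin (RR) shares the processing power equally among unfinished jobs. It loses a factor 2 against the schedule OPT that knows all job sizes. This loss has two sources: not knowing the distribution of each job, and not knowing its realization. Only the first can be removed by learning.

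Merlis et al. (2023) study this learning problem for exponential jobs. Their benchmark, Follow-The-Perfect-Prediction (FTPP), runs jobs by increasing mean. They show that the competitive ratio of RR tends to 2 on all their instances, and they construct instances where that of FTPP approaches $4/\pi$. They do not determine whether it can be lower. This suggests a question that precedes the design of any learning algorithm: *how much is there to gain from knowing the distributions?*

Comparing jobs two at a time does not answer it. Two exponential jobs with very different means delay each other almost twice as much under RR as under FTPP. We show that such pairs cannot account for most of the cost. The same is true for large nonparametric classes and on parallel machines, and the proof does not need to identify the best informed algorithm.

We make four contributions. **(1)** We show that $4/\pi$ is asymptotically the smallest competitive ratio of FTPP. **(2)** For a scale of classes $\mathcal F_\xi$, we prove that RR is within an explicit factor $c(\xi)<2$ of the informed optimum on any uniformly related machines. On one machine we also allow weights. **(3)** We prove that $c(\xi)$ is optimal, for every $\xi$ and every set of machines. **(4)** For the learning problem with $n$ jobs per type, we give upper and lower bounds on the minimax ratio, and show that they coincide for $n\le2$.

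## 2. Related Work

**Non-clairvoyant scheduling.** For arbitrary sizes, RR is 2-competitive and this is optimal (Motwani et al., 1994). The factor 2 is also achievable on related machines (Jäger et al., 2025).

The closest technical result is the Global Delay Theorem of Cosson et al. (2026). If jobs of sizes $p\le p'$ delay each other by at most $p\,g(p/p')$, with $g\geq 1$ non-increasing and *concave*, then the competitive ratio is at most $\int_0^1g(t^2)dt$. Their setting is different, but their proof applies with means in place of sizes.

- For exponential jobs, $g(x)=2/(1+x)$ is convex. Its concave majorant yields $5/3$, which we improve to $\pi/2$.
- For uniform jobs on intervals $[0,\lambda_j]$, their theorem already yields $16/9$ on one machine. We prove this bound for all non-increasing densities and on related machines.

Our Fourier argument in Section 6 is a continuous relative of the Toeplitz matrix analysis of Jäger et al. (2023).

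**Stochastic scheduling.** With known distributions, an index policy is optimal on one machine (Sevcik, 1974). Exponential jobs on related machines are solved by Weiss and Pinedo (1980), and Megow and Vredeveld (2014) give a 2-approximation for general distributions on identical machines. Serving the least-served job is optimal for *identically* distributed jobs with non-increasing hazard rate (Righter and Shanthikumar, 1989). Our results determine the loss when the distributions differ.

**Unknown distributions.** Chawla et al. (2013) study prior-independent mechanisms for makespan, and Moseley et al. (2025) study mispredicted distributions. Bayesian index policies for exponential types go back to Hamada and Glazebrook (1993). Merlis et al. (2023) bound the excess cost of learning by $\tilde O(n^{3/2})$, which is informative for large $n$. Their Proposition 4.1 and their $4/\pi$ example together give the lower bound $\pi/2$ for exponential jobs on one machine. Our hard instances use the same inverse-square profile of means.

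## 3. Setting and Notations

There are $N$ jobs, available at time 0, with independent sizes $P_1,\dots,P_N$. They run on $m$ machines of speeds $s_1\ge\dots\ge s_m>0$, with free preemption and migration. "One machine" means $m=s_1=1$. When $i$ jobs remain, their total processing rate is at most $s(i)=s_1+\dots+s_{\min(i,m)}$, and RR gives each of them rate $s(i)/i$. Both $s(i)$ and $i/s(i)$ are non-decreasing.

An algorithm $A$ may be randomized and observes a size only when the job ends. We write $e_j$ for the end date of job $j$ and $C_A=\sum_je_j$. An *informed* algorithm may depend on the distributions of the jobs, and a *blind* one may not. We denote by $C^*$ the infimum of $\mathbb E[C_A]$ over informed algorithms.

Fix $\xi<1$ and let $X$ be the generalized Pareto variable with $\mathbb P(X>x)=(1+\xi x)_+^{-1/\xi}$, read as $e^{-x}$ for $\xi=0$. Let $x^*\in(0,\infty]$ be the right endpoint of its support.

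**Definition 3.1.** A size $P$ is in $\mathcal F_\xi$ if it has finite mean and the law of $\varphi(X)$, where $\varphi$ is convex and strictly increasing on $[0,x^*)$ and $\varphi(0)=0$.

This is the classical convex transform order. The class $\mathcal F_0$ consists of the sizes with non-increasing hazard rate, and $\mathcal F_{-1}$ of those with non-increasing density on $(0,\infty)$, always with finite mean. Positive $\xi$ imposes heavy tails. With $\alpha=1/|\xi|$, set

$$
c(\xi)=\frac\pi2\times\begin{cases}\Gamma(\alpha+1)\Gamma(\alpha+2)/\Gamma(\alpha+\frac32)^2&\xi<0,\\ 1&\xi=0,\\ \Gamma(\alpha+\frac12)^2/\big(\Gamma(\alpha)\Gamma(\alpha+1)\big)&\xi>0.\end{cases}
$$

| $\xi$ | $\to-\infty$ | $-1$ | $0$ | $1/2$ | $\to1$ |
|---|---|---|---|---|---|
| $c(\xi)$ | $2$ | $16/9$ | $\pi/2$ | $9\pi^2/64$ | $\pi^2/8$ |

For nonnegative variables, $\langle A,B\rangle=\int_0^\infty\mathbb P(A>x)\mathbb P(B>x)dx$ is the expected minimum of independent copies of $A$ and $B$.

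In the *typed model* of Merlis et al., one machine processes $K$ types of $n$ jobs each. Jobs of type $k$ are exponential with mean $\lambda_k$, and $C^*=\mathbb E[C_{\rm FTPP}]$.

## 4. Benchmark: The Informed Optimum

### 4.1. A bound for all algorithms

Let $\eta=\max(0,-\xi)$. For $P\in\mathcal F_\xi$ with hazard rate $h$, define its *proxy*

$$\rho=\frac{1/h(P)+\eta P}{1+\eta}.$$

Since $\mathbb E[1/h(P)]=\int\mathbb P(P>x)dx$, we have $\mathbb E\rho=\mathbb EP$. When $\xi=0$, the proxy of an exponential job is its mean.

**Lemma 4.1.** *Let all jobs be in $\mathcal F_\xi$, with sorted proxies $\rho_{(1)}\ge\dots\ge\rho_{(N)}$. Every algorithm satisfies*

$$\mathbb E[C_A]\ge\mathbb E\sum_{i=1}^N\frac{i}{s(i)}\rho_{(i)}.\tag{1}$$

*On one machine, for any weights $w_j>0$,*

$$\mathbb E\sum_jw_je_j\ \ge\ V_w:=\sum_jw_j\mathbb EP_j+\sum_{i<j}w_iw_j\Big\langle\frac{\rho_i}{w_i},\frac{\rho_j}{w_j}\Big\rangle.\tag{2}$$

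*Equality holds in (1) if $\eta=0$, $A$ always uses the full rate $s(i)$, and jobs end one at a time in non-decreasing order of proxy.*

*Proof sketch (full proof in Appendix A.1).* A unit of work done while $i$ jobs remain costs at least $i/s(i)$. In expectation, each job pays at least its proxy times the price in force when it ends.

### 4.2. Performance of FTPP

The following inequality replaces the pairwise comparison. It is the usual estimate for homogeneous kernels, as in Hardy's and Hilbert's inequalities.

**Lemma 4.2.** *Let $A_j\ge0$ be integrable, $w_j\ge0$, and $Y>0$ independent of the $A_j$. Then*

$$\sum_{i,j}w_iw_j\langle A_iY,A_jY\rangle\le(\mathbb E\sqrt Y)^2\sum_{i,j}w_iw_j\langle A_i,A_j\rangle.$$

*Proof.* Let $H(x)=\sum_jw_j\mathbb P(A_j>x)$. The two sums equal $\|\mathbb EH(\cdot/Y)\|_2^2$ and $\|H\|_2^2$. Apply Minkowski's inequality and $\|H(\cdot/y)\|_2=\sqrt y\|H\|_2$. ∎

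**Proposition 4.3.** *In the typed model, for all $K$ and all means,*

$$\frac{\mathbb E[C_{\rm FTPP}]}{\mathbb E[C_{\rm OPT}]}\ge\frac{4n+4}{\pi n+6}.$$

The proof is in Appendix A.2. The bound tends to $4/\pi$, so the instances of Merlis et al. (2023, Appendix A.2.2) are asymptotically extremal.

## 5. Blind Algorithms

### 5.1. Cost Analysis

**Theorem 5.1.** *For any machines and any independent jobs in $\mathcal F_\xi$,*

$$\mathbb E[C_{\rm RR}]\le c(\xi)\,C^*.$$

*On one machine, the same guarantee holds for $\sum_jw_je_j$ if RR uses rates proportional to the weights.*

*Proof sketch (full proof in Appendices B.1–B.3).* Each job can be replaced by its proxy times a noise whose law is the same for all jobs.

**Lemma 5.2.** *There is a variable $Y>0$, whose law depends only on $\xi$, with $2(\mathbb E\sqrt Y)^2=c(\xi)\ge1$ and the following property. For every $P\in\mathcal F_\xi$ independent of $Y$ and every $x\ge0$,*

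$$\mathbb E\min(P,x)\le\mathbb E\min(\rho Y,x).$$

Lemma 4.2 removes the noise at a cost $c(\xi)/2$, which settles the case of one machine. On related machines, the cost of RR is a nonnegative combination of single-machine costs, one for each number of surviving jobs. Residual sizes stay in $\mathcal F_\xi$, so the single-machine bound applies to every term.

### 5.2. Lower bound

**Theorem 5.3.** *Fix $\xi<1$, the machines, and $c<c(\xi)$. For every blind algorithm $A$, there is an instance in $\mathcal F_\xi$ with $\mathbb E[C_A]>c\,C^*$. Its jobs can be taken to be rescaled copies of $X$.*

*Proof sketch (full proof in Appendix B.4).* We draw the scales at random, so that a blind algorithm faces i.i.d. jobs for which RR is optimal. Scales with a tail of order $x^{-1/2}$ make Lemma 4.2 asymptotically tight.

## 6. Learning Algorithms

In the typed model, an algorithm that sees the type labels can use finished jobs to learn about the others. Define

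$$\gamma_n=\inf_A\ \sup_{K,\lambda_1,\dots,\lambda_K}\frac{\mathbb E[C_A]}{\mathbb E[C_{\rm FTPP}]},$$

where $A$ ranges over preemptive algorithms that know the labels but not the means.

### 6.1. Description of LEVEL

The algorithm has parameters $T=(T_1,\dots,T_n)\in(0,\infty)^n$.

> **Algorithm $\mathrm{LEVEL}_T$.** Run the jobs of each type one after another. If a type is on its $i$-th job, its index is the total service the type has received, divided by $T_i$. Always serve an unfinished type of smallest index, sharing the machine so that tied indices stay equal.

Let $G_i$ be the partial sums of independent unit exponentials, and set $R_i=\max_{j\le i}G_j/T_j$. Let $R=R_I$ with $I$ independent and uniform on $[n]$, and let $M(z)=\mathbb ER^z$. For real $\omega$, define

$$\Phi_T(\omega)=2\operatorname{Re}\big[\bar z\,M(z)M(-z)\big],\qquad z=\tfrac12+\mathrm i\omega.$$

### 6.2. Cost Analysis

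**Proposition 6.1.** *On every instance,* $\mathbb E[C_{\mathrm{LEVEL}_T}]\le\sup_\omega\Phi_T(\omega)\cdot\mathbb E[C_{\rm FTPP}]$.

*Proof sketch (full proof in Appendix C.1).* Up to a common linear term, both costs are quadratic forms in $\sqrt{\lambda_k}$ whose kernels depend only on $\log(\lambda_k/\lambda_\ell)$. The ratio of their Fourier transforms is $\Phi_T$.

### 6.3. Lower bound

**Proposition 6.2.** *For every $n$,* $\gamma_n\ge\inf_T\Phi_T(0)$.

*Proof sketch (full proof in Appendix C.2).* Under a random choice of means, the service that a type receives by a given date is a stopping time. The best stopping rule has the form used by LEVEL. Its value bounds the number of unfinished jobs at each date.

For $n=1$, $\Phi_T(\omega)=\frac\pi2(1+4\omega^2)/\cosh(\pi\omega)$, and both bounds equal $\pi/2$. They also meet for $n=2$ (Appendix C.3).

**Theorem 6.3.** *Let $u_*=1-2\sin(\pi/18)$. Then*

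$$\gamma_2=\frac{\pi}{32}(4+u_*^3)(4-u_*)=1.4058\ldots,$$

*and $\mathrm{LEVEL}_T$ with $T=(1,u_*^{-2})$ attains this ratio.*

This algorithm runs the first jobs of all types in Round Robin. When one ends with size $p$, the second job of its type runs alone for up to about $1.347p$. If it is still unfinished, it joins the rotation at about $2.347$ times the rate of a first job.

## 7. Conclusion and Future Work

For non-increasing hazard rates, knowledge of the distributions saves at most a fraction $1-2/\pi\approx36\%$ of the flow time of RR. This bound is sharp on every set of related machines. It also limits every method that learns or predicts the distributions of such jobs.

We have not determined whether the bounds on $\gamma_n$ meet for any $n\ge3$. We also leave open whether $c(\xi)$ remains valid with release dates, or with weights on several machines.

## References

- Chawla, S., Hartline, J., Malec, D., Sivan, B. (2013). Prior-independent mechanisms for scheduling. *STOC*.
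- Cosson, R., Li, J., Lindermayr, A., Schlöter, J. (2026). Online scheduling with a stochastic signal. arXiv:2607.17784.
- Hamada, T., Glazebrook, K. (1993). A Bayesian sequential single machine scheduling problem to minimize the expected weighted sum of flowtimes of jobs with exponential processing times. *Oper. Res.*
- Jäger, S., Lindermayr, A., Megow, N. (2025). The power of proportional fairness for non-clairvoyant scheduling under polyhedral constraints. *SODA*.
- Jäger, S., Sagnol, G., Schmidt genannt Waldschmidt, D., Warode, P. (2023). Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. *IPCO*.
- Megow, N., Vredeveld, T. (2014). A tight 2-approximation for preemptive stochastic scheduling. *Math. Oper. Res.*
- Meilijson, I., Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *J. Appl. Probab.*
- Merlis, N., Richard, H., Sentenac, F., Odic, C., Molina, M., Perchet, V. (2023). On preemption and learning in stochastic scheduling. *ICML*. arXiv:2205.15695.
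- Moseley, B., Newman, H., Pruhs, K., Zhou, R. (2025). Robust Gittins for stochastic scheduling. arXiv:2504.10743.
- Motwani, R., Phillips, S., Torng, E. (1994). Nonclairvoyant scheduling. *Theor. Comput. Sci.*
- Righter, R., Shanthikumar, J. G. (1989). Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures. *Probab. Eng. Inf. Sci.*
- Scully, Z., Grosof, I., Harchol-Balter, M. (2020). The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*.
- Sevcik, K. (1974). Scheduling for minimum total loss using service time distributions. *J. ACM*.
- Weiss, G., Pinedo, M. (1980). Scheduling tasks with exponential service times on non-identical processors to minimize various cost functions. *J. Appl. Probab.*
- Whittle, P. (1980). Multi-armed bandits and the Gittins index. *J. R. Stat. Soc. B*.

## A. Benchmark

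### A.1. Proof of Lemma 4.1

We may assume that the cost is almost surely finite. Let $y_j(t)$ be the rate of job $j$ and $S(t)=\{i:e_i\ge t\}$. We first show that every nonnegative non-decreasing set function $f$ satisfies

$$\mathbb E\int_0^\infty f(S(t))\,y_j(t)\,dt\ \ge\ \mathbb E\big[\rho_jf(S(e_j))\big],\tag{3}$$

with equality if $\eta=0$.

Condition on the other sizes and on the random bits of the algorithm. Let $\tau(a)$ be the first date at which job $j$ has received service $a$. On the event $P_j\ge a$, the run before $\tau(a)$ does not depend on $P_j$. Hence $g(a)=f(S(\tau(a)))$ is a deterministic non-increasing function. The integral in (3) equals $\int_0^{P_j}g$, and $f(S(e_j))=g(P_j)$. Now

$$\mathbb E\int_0^{P_j}g=\int g(a)\,\mathbb P(P_j>a)\,da=\mathbb E\frac{g(P_j)}{h_j(P_j)},\qquad\mathbb E\int_0^{P_j}g\ge\mathbb E[P_jg(P_j)].$$

Averaging these with weights $1/(1+\eta)$ and $\eta/(1+\eta)$ gives (3).

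For (1), take $f(S)=|S|/s(|S|)$ and $f(\emptyset)=0$. We have $C_A=\int|S(t)|dt$ and $|S(t)|\ge f(S(t))\sum_jy_j(t)$. Therefore $\mathbb E[C_A]\ge\mathbb E\sum_j\rho_jf(S(e_j))$. The $i$-th last job to end has $|S(e_j)|\ge i$, so the rearrangement inequality gives (1). Under the stated conditions, every step is an equality.

For (2), take $f(S)=\sum_{i\in S}w_i$ and use

$$\sum_j\rho_jf(S(e_j))\ge\sum_jw_j\rho_j+\sum_{i<j}\min(w_j\rho_i,w_i\rho_j).\qquad∎$$

### A.2. Proof of Proposition 4.3

Let $a=\sum_{k,\ell}\min(\lambda_k,\lambda_\ell)$ and $b=\sum_k\lambda_k\le a$. Summing pairwise delays gives (Merlis et al., 2023, Lemmas A.1 and A.2)

$$\mathbb E[C_{\rm FTPP}]=\frac{n^2}2a+\frac n2b,\qquad\mathbb E[C_{\rm OPT}]=\frac{n^2}2\sum_{k,\ell}\frac{\lambda_k\lambda_\ell}{\lambda_k+\lambda_\ell}+\frac{3n}4b.\tag{4}$$

Apply Lemma 4.2 with $A_k=\lambda_k$ and a unit exponential $Y$. It bounds the double sum by $\pi a/4$. The ratio is thus at least $4(na+b)/(\pi na+6b)$. This increases with $a/b$ because $6>\pi$, and $a/b\ge1$. ∎

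## B. Analysis of Blind Algorithms

We use the stability property of $X$: given $X\ge\sigma$, we have $X=\sigma+(1+\xi\sigma)X'$ for a copy $X'$ of $X$. In particular, if $P\in\mathcal F_\xi$, then the law of $P-a$ given $P>a$ is also in $\mathcal F_\xi$.

### B.1. Proof of Lemma 5.2

**Choice of $Y$.** The proxy of $X$ is $\rho^0=1/(1-\xi)$ for $\xi\le0$, and $\rho^0=1+\xi X$ for $\xi>0$. We choose $Y$, independent of $X$, so that $\rho^0Y$ has the law of $X$.

For $\xi\le0$, let $Y$ be a copy of $(1-\xi)X$. If $\xi=0$, then $\mathbb E\sqrt Y=\sqrt\pi/2$. If $\xi<0$, then $Y/(\alpha+1)$ is Beta$(1,\alpha)$, so

$$\mathbb E\sqrt Y=\sqrt{\alpha+1}\,\Gamma(\tfrac32)\Gamma(\alpha+1)/\Gamma(\alpha+\tfrac32).$$

For $\xi>0$, let $\mathbb P(Y>y)=(1+y/\alpha)^{-\alpha-1}$. For $|t|<1$,

$$\mathbb E(\rho^0)^t\cdot\mathbb EY^t=\frac{\alpha}{\alpha-t}\cdot\frac{\alpha^t\Gamma(1+t)\Gamma(\alpha+1-t)}{\Gamma(\alpha+1)}=\frac{\alpha^t\Gamma(1+t)\Gamma(\alpha-t)}{\Gamma(\alpha)}=\mathbb EX^t.$$

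These moments determine the law of the logarithm, so $\rho^0Y$ has the law of $X$.

In all cases $2(\mathbb E\sqrt Y)^2=c(\xi)$. Log-convexity of $\Gamma$ gives $c(\xi)\ge\pi/2$ for $\xi<0$. It also gives $\Gamma(\alpha+1)^2\le(\alpha+\frac12)\Gamma(\alpha+\frac12)^2$. Hence, for $0<\xi<1$, we have $c(\xi)\ge\frac\pi2\cdot\frac\alpha{\alpha+1/2}\ge\frac\pi3>1$.

**Comparison.** The idea is that comonotone sums are extremal for the convex order (Meilijson and Nádas, 1979). Write $P=\varphi(X)$. Let $\mu$ be the measure on $[0,x^*)$ such that $\mu([0,x])$ is the right derivative $\varphi'(x)$. Since $1/h(P)=\varphi'(X)(1+\xi X)$,

$$P=\int(X-\sigma)_+\,\mu(d\sigma),\qquad\rho=\int\rho^\sigma\mu(d\sigma),\qquad\rho^\sigma=\mathbf 1_{X\ge\sigma}\frac{1+\xi X+\eta(X-\sigma)}{1+\eta}.$$

Given $X\ge\sigma$, stability shows that $\rho^\sigma$ has the law of $(1+\xi\sigma)\rho^0$. Hence $\rho^\sigma Y$ has the law of $(X-\sigma)_+$. For $x=\varphi(b)$ we obtain

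$$
\begin{aligned}
\mathbb E\min(P,x)&=\mathbb E\int\min\big((X-\sigma)_+,(b-\sigma)_+\big)\mu(d\sigma)\\
&=\mathbb E\int\min\big(\rho^\sigma Y,(b-\sigma)_+\big)\mu(d\sigma)\ \le\ \mathbb E\min(\rho Y,x).
\end{aligned}
$$

The first equality is $\min(\varphi(X),\varphi(b))=\varphi(\min(X,b))$. If $x$ lies beyond the range of $\varphi$, let $b\uparrow x^*$ and use monotonicity. ∎

### B.2. Upper bound on one machine

Write $c=c(\xi)$, $Q_j=P_j/w_j$ and $A_j=\rho_j/w_j$. Weighted RR ends job $j$ at date $\sum_iw_i\min(Q_i,Q_j)$. Its expected cost is therefore

$$U_w=\sum_jw_j^2\,\mathbb EQ_j+\sum_{i\ne j}w_iw_j\langle Q_i,Q_j\rangle.$$

Applying Lemma 5.2 to each argument in turn gives $\langle Q_i,Q_j\rangle\le\langle A_iY,A_jY\rangle$. By Lemma 4.2,

$$\sum_{i,j}w_iw_j\langle Q_i,Q_j\rangle\le\frac c2\sum_{i,j}w_iw_j\langle A_i,A_j\rangle.$$

Separating the diagonal terms yields

$$U_w-cV_w\le\sum_jw_j^2\Big[(1-c)\mathbb EQ_j+\frac c2\langle A_j,A_j\rangle-\langle Q_j,Q_j\rangle\Big].$$

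Now apply (2) to RR on two independent copies of $P_j$ with unit weights. It gives $\langle\rho_j,\rho_j\rangle\le2\langle P_j,P_j\rangle$. Each bracket is thus at most $(c-1)(\langle Q_j,Q_j\rangle-\mathbb EQ_j)\le0$, and $U_w\le cV_w$.

Together with (2), this proves the weighted claim. For unit weights it reads

$$\mathbb E\sum_{i,j}\min(P_i,P_j)\le c\ \mathbb E\sum_ii\,\rho_{(i)}.\tag{5}$$

### B.3. Upper bound on related machines

Let $N_x=|\{j:P_j>x\}|$. Under RR all unfinished jobs have received the same service $x$, and raising it by $dx$ takes time $N_x\,dx/s(N_x)$. Set $b_N=1/s(N)$, and $b_q=1/s(q)-1/s(q+1)\ge0$ for $q<N$. Then $1/s(i)=\sum_{q\ge i}b_q$, so

$$C_{\rm RR}=\int_{\{N_x>0\}}\frac{N_x^2}{s(N_x)}dx=\sum_{q=1}^Nb_qI_q,\qquad I_q=\int_0^\infty N_x^2\,\mathbf 1_{N_x\le q}\,dx.$$

Fix $q$. Condition on the set $S$ of the $q$ largest jobs and on the sizes of all other jobs. Let $a$ be the largest of those other sizes, with $a=0$ if $q=N$. Then

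$$I_q=\sum_{i,j\in S}\min(P_i-a,P_j-a).$$

The conditioning constrains the jobs of $S$ only through $P_j>a$. Their residual sizes are therefore independent and in $\mathcal F_\xi$. The residual of job $j$ has hazard rate $h_j(a+\cdot)$, so its proxy is $\rho_j-\eta a/(1+\eta)\le\rho_j$. In particular, the $i$-th largest residual proxy is at most $\rho_{(i)}$.

Applying (5) conditionally gives $\mathbb EI_q\le c\,\mathbb E\sum_{i\le q}i\rho_{(i)}$. Hence, by (1),

$$\mathbb E[C_{\rm RR}]\le c\,\mathbb E\sum_qb_q\sum_{i\le q}i\rho_{(i)}=c\,\mathbb E\sum_i\frac i{s(i)}\rho_{(i)}\le c\,C^*.$$

This completes the proof of Theorem 5.1. ∎

### B.4. Proof of Theorem 5.3

Fix $L>1$. Let $\Theta\in[1,L]$ satisfy $\mathbb P(\Theta>x)=x^{-1/2}$ on $[1,L)$, and let $W$ be an independent unit exponential. Draw i.i.d. scales $\Lambda_j$ with the law of $\Theta W$. Given these, job $j$ has the law of $\Lambda_jX$. Write $P=\Theta WX$ and $\rho=\Theta W\rho^0$.

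**Blind cost.** Averaged over the scales, $A$ faces i.i.d. copies of $P$. This is a mixture of exponentials, so its survival function is log-convex and $P\in\mathcal F_0$. Apply Lemma 4.1 with $\xi=0$. The proxy is now the same non-decreasing function of the size for all jobs, so RR attains equality in (1). Thus

$$\mathbb E[C_A]\ge\mathbb E[C_{\rm RR}]\ge N(N-1)\langle P,P\rangle/s(m).$$

**Informed cost.** Given the scales, an informed algorithm attains (1) on one machine, for the original $\xi$.

- If $\xi\le0$, the proxies are the means, and it runs jobs by increasing mean.
- If $\xi>0$, it serves the job of smallest inverse hazard rate $\Lambda_j+\xi\cdot(\text{service received})$, sharing ties. The equality case of Lemma 4.1 applies.

Assign $Ns_i/s(m)+O(1)$ jobs to machine $i$, independently of their scales, and use this algorithm on each machine. For fixed $L$,

$$\mathbb E[C^*]\le N^2\langle\rho,\rho\rangle/(2s(m))+O(N).$$

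Letting $N\to\infty$, the worst-case ratio of $A$ is at least $2\langle P,P\rangle/\langle\rho,\rho\rangle$.

**Limit in $L$.** Let $Z>0$ be integrable and independent of $\Theta$. Lemma 4.2 gives $\langle\Theta Z,\Theta Z\rangle\le(\mathbb E\sqrt Z)^2(1+\log L)$. For constants $a,b>0$, integrating over $\max(a,b)<x<L\min(a,b)$ gives

$$\langle\Theta a,\Theta b\rangle\ge\sqrt{ab}\,\big(\log L-|\log(a/b)|\big)_+.$$

By Fatou's lemma, $\langle\Theta Z,\Theta Z\rangle/\log L\to(\mathbb E\sqrt Z)^2$ as $L\to\infty$. Taking $Z=WX$ and $Z=W\rho^0$,

$$\frac{2\langle P,P\rangle}{\langle\rho,\rho\rangle}\to2\Big(\frac{\mathbb E\sqrt X}{\mathbb E\sqrt{\rho^0}}\Big)^2=2(\mathbb E\sqrt Y)^2=c(\xi).\qquad∎$$

## C. Analysis of Learning Algorithms

By memorylessness, the completions of type $k$ are the first $n$ points of a Poisson process of rate $1/\lambda_k$, when time is measured by the service given to that type. This also holds if several jobs of the type run together, since which of them ends does not depend on $\lambda_k$. If the service is stopped at a bounded stopping time $\sigma$, no later than the $n$-th completion, and $J$ jobs have ended, then optional stopping gives

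$$\mathbb E\sigma=\lambda_k\,\mathbb EJ.\tag{6}$$

### C.1. Proof of Proposition 6.1

**Cost decomposition.** LEVEL can be viewed as raising a level $r$ from 0 and serving each type until its index reaches $r$ or it has no job left. Job $i$ of type $k$ ends at level $\lambda_kR_i^k$, where the vectors $(R^k_i)_i$ are independent copies of $(R_i)_i$.

By (6), the expected service given to type $k$ up to level $r$ is $n\lambda_k\mathbb P(\lambda_kR\le r)$. The levels at which jobs of type $\ell\ne k$ end are independent of type $k$, and ties between types have probability zero. So type $k$ delays the jobs of type $\ell$ by an expected total of $n^2\lambda_k\mathbb P(\lambda_kR\le\lambda_\ell R')$, where $R'$ is an independent copy of $R$.

A type contributes $n(n+1)\lambda_k/2$ to the end dates of its own jobs. Since $\mathbb P(R\le R')=1/2$,

$$\mathbb E[C_{\mathrm{LEVEL}_T}]=\frac n2\sum_k\lambda_k+n^2\sum_{k,\ell}\lambda_k\mathbb P(\lambda_kR\le\lambda_\ell R').\tag{7}$$

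**Fourier comparison.** Let $D=\log(R'/R)$, $g(x)=e^{x/2}\mathbb P(D\ge x)$ and $x_{k\ell}=\log(\lambda_k/\lambda_\ell)$. Then

$$\lambda_k\mathbb P(\lambda_kR\le\lambda_\ell R')=\sqrt{\lambda_k\lambda_\ell}\,g(x_{k\ell}),\qquad\min(\lambda_k,\lambda_\ell)=\sqrt{\lambda_k\lambda_\ell}\,e^{-|x_{k\ell}|/2}.$$

Since $G_1/T_1\le R\le G_n/\min_iT_i$, both $M(1/2)$ and $M(-1/2)$ are finite. So $g$ is bounded, continuous and integrable. With $z=\frac12+\mathrm i\omega$,

$$\int e^{\mathrm i\omega x}g(x)dx=\mathbb E\int_{-\infty}^De^{zx}dx=\frac{M(z)M(-z)}z,\qquad\int e^{\mathrm i\omega x-|x|/2}dx=\frac1{|z|^2}.$$

Let $\gamma=\sup_\omega\Phi_T(\omega)$, which we may assume finite. The function $\gamma e^{-|x|/2}-g(x)-g(-x)$ has Fourier transform $(\gamma-\Phi_T(\omega))/|z|^2\ge0$, so it is positive definite. Testing it at the points $\log\lambda_k$ with coefficients $\sqrt{\lambda_k}$ gives

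$$2\sum_{k,\ell}\lambda_k\mathbb P(\lambda_kR\le\lambda_\ell R')\le\gamma\sum_{k,\ell}\min(\lambda_k,\lambda_\ell).$$

Also $\gamma\ge M(\frac12)M(-\frac12)\ge1$ by Cauchy–Schwarz. Comparing (7) with (4) concludes the proof. ∎

### C.2. Proof of Proposition 6.2

Let $\beta=\inf_T\Phi_T(0)$. Let $1/\lambda$ have the Gamma law of shape $1/2$ and rate 1. Then $\lambda$ has density $\pi^{-1/2}\lambda^{-3/2}e^{-1/\lambda}$, and $\mathbb P(\lambda>x)\le2/\sqrt{\pi x}$.

**A stopping problem.** We use a retirement problem in the style of Whittle (1980) and Scully et al. (2020). Serve one type of unknown mean $\lambda$ and stop after service $\sigma$, with $J$ jobs completed. Pay $\sigma+r(n-J)$. Let $v(r)$ be the smallest expected payment.

After $j$ completions and service $x-1$, the posterior of $1/\lambda$ is Gamma with shape $j+\frac12$ and rate $x$. The state $x$ then grows to $xy$ without a completion with probability $y^{-j-1/2}$. Between completions, a stopping rule only chooses a deadline. So the best saving relative to stopping at once satisfies $d_n=0$ and

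$$d_j(x)=\sup_{b\ge1}\int_1^by^{-j-1/2}\Big[\frac{j+1/2}{y}\big(r+d_{j+1}(xy)\big)-x\Big]dy.$$

We use this recursion for all $x>0$. By backward induction, $d_j$ takes values in $[0,(n-j)r]$, is non-increasing in $x$, and is homogeneous of degree one in $(x,r)$.

The bracket has the sign of $(j+\frac12)(r+d_{j+1}(xy))-xy$. This is strictly decreasing in $xy$, positive near 0, and eventually negative. By homogeneity, the sign changes at $xy=rT_{j+1}$ for a constant $T_{j+1}>0$. An optimal rule therefore continues job $i$ while $1+\text{service}<rT_i$. Up to null events, it completes job $i$ exactly when $1+\lambda G_j\le rT_j$ for all $j\le i$.

By (6), $v(r)=\mathbb E[\lambda J+r(n-J)]$ under this rule. Substitute $\lambda=r\theta$ and let $r\to\infty$. Then $J\to|\{i:\theta R_i<1\}|$ almost surely, where the $R_i$ are built from these thresholds. Fatou's lemma gives

$$
\begin{aligned}
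\liminf_{r\to\infty}\frac{v(r)}{\sqrt r}&\ge\frac n{\sqrt\pi}\,\mathbb E\Big[\int_0^{1/R}\theta^{-1/2}d\theta+\int_{1/R}^\infty\theta^{-3/2}d\theta\Big]\\
&=\frac{2n}{\sqrt\pi}\big(M(-\tfrac12)+M(\tfrac12)\big)\ \ge\ 4n\sqrt{\beta/\pi}=:a^*.
\end{aligned}
$$

**Truncation.** Let $v_L(r)$ be the value when the mean is $\min(\lambda,L)$. Take a rule with expected payment $p$ for that problem, and force it to stop by service $nr/\varepsilon$. By Markov's inequality, this raises its expected payment by at most $\varepsilon p$. The modified rule never pays more than $nr(1+1/\varepsilon)$. Using it in the original problem gives

$$v(r)\le(1+\varepsilon)v_L(r)+nr(1+1/\varepsilon)\cdot2/\sqrt{\pi L}.$$

So for every $a\in(0,a^*)$ there are $r_0,\delta>0$, independent of $L$, such that

$$v_L(r)\ge a\sqrt r\qquad\text{for }r_0\le r\le\delta L.\tag{8}$$

**Bounding the cost.** Draw $K$ independent means with the law of $\min(\lambda,L)$ and run any algorithm $A$. Let $N(t)$ be the number of unfinished jobs at date $t$. Condition on the random bits and on all types other than $k$. The service given to type $k$ by date $t$ is then a stopping time for that type, so its expected payment is at least $v_L(r)$. The total service is at most $t$. Summing over $k$,

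$$t+r\,\mathbb EN(t)\ge Kv_L(r)\qquad\text{for all }t,r>0.$$

Taking $t=Ka\sqrt r/2$ and using (8) gives $\mathbb EN(t)\ge K^2a^2/(4t)$. Integrating over the corresponding dates,

$$\mathbb E[C_A]\ge\frac{K^2a^2}8\log\frac{\delta L}{r_0}.$$

The expected minimum of two independent means is at most $1+\frac4\pi\log L$. By (4), for fixed $n$ and $L$,

$$\mathbb E[C_{\rm FTPP}]\le\frac{n^2K^2}2\Big(1+\frac4\pi\log L\Big)+O(K).$$

Let $K\to\infty$, then $L\to\infty$, then $a\uparrow a^*$. We obtain $\gamma_n\ge\pi(a^*)^2/(16n^2)=\beta$. ∎

### C.3. Proof of Theorem 6.3

The function $\Phi_T$ is unchanged by rescaling $T$, so take $T=(1,u^{-2})$. Write $G_1=UG_2$, with $U$ uniform on $[0,1]$ and independent of $G_2$. Then $R_1=UG_2$ and $R_2=\max(U,u^2)G_2$. For $u\le1$,

$$M(z)=\frac{\Gamma(2+z)}2\Big(\frac1{1+z}+\frac{1+zu^{2+2z}}{1+z}\Big)=\Gamma(1+z)\Big(1+\frac z2u^{2+2z}\Big).$$

For $z=\frac12+\mathrm i\omega$, the reflection formula gives $\Gamma(1+z)\Gamma(1-z)=\pi z/\cosh(\pi\omega)$. With $\kappa=-2\log u$,

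$$\Phi_T(\omega)=\frac\pi2\cdot\frac{1+4\omega^2}{\cosh(\pi\omega)}\,B(\omega),$$

$$B(\omega)=1-\frac{u-u^3}4\cos(\kappa\omega)+\frac{u+u^3}2\,\omega\sin(\kappa\omega)+\frac{u^4}4\Big(\omega^2-\frac14\Big).$$

**Lower bound.** For $u\le1$, we get $\Phi_T(0)=\frac\pi{32}(4+u^3)(4-u)$. Its derivative is $-\frac\pi8(u^3-3u^2+1)$. The cubic decreases on $(0,1)$ and changes sign between $0.65$ and $2/3$. By the triple-angle formula, its root there is $u_*$.

For $u\ge1$, we have $R_2=u^2G_2$ and $\Phi_T(0)=\frac{3\pi}{32}(\frac23+u)(2+\frac1u)$, which is increasing. So $u_*$ minimizes $\Phi_T(0)$, and Proposition 6.2 gives the lower bound.

**Upper bound.** Take $u=u_*\in(0.65,2/3)$. Then $\kappa<1$, $u-u^3<0.4$, $u+u^3<1$ and $u^4<0.2$. Moreover $B(0)=(1+u^3/4)(1-u/4)>5/6$. Using $1-\cos x\le x^2/2$ and $|\sin x|\le|x|$,

$$B(\omega)\le B(0)+(0.05+0.5+0.05)\,\omega^2\le B(0)(1+0.72\,\omega^2).$$

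Finally,

$$(1+4\omega^2)(1+0.72\omega^2)=1+4.72\,\omega^2+2.88\,\omega^4\le1+\frac{\pi^2}2\omega^2+\frac{\pi^4}{24}\omega^4\le\cosh(\pi\omega).$$

Hence $\sup_\omega\Phi_T(\omega)=\Phi_T(0)$, and Proposition 6.1 gives the matching upper bound. ∎
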